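# PURELY TIME-DEPENDENT CONTROL OF QUASILINEAR PARABOLIC PDEs: WHEN IS ONE ACTUATOR ENOUGH?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quasilinear heat equation driven by finitely many fixed actuators with unconstrained amplitudes. The domain is bounded, two- or three-dimensional and mildly regular, and the conductivity $\xi(y)$ is continuous and bounded between positive constants. If the primitive of $\xi$ is not within bounded distance of a linear function, then one suitably chosen actuator on an open set $\omega$ approximates, in $L^2$ outside $\omega$, the state produced by any distributed control on $\omega$. It needs to be active only on a set of times of arbitrarily small measure. For all other $\xi$, no finite family of actuators achieves this approximation if $\omega$ is not dense. The least number of actuators, without restriction on their supports, that yields approximate controllability in $L^2$ is one in the first case. In the second it is the supremum of the eigenvalue multiplicities of the elliptic operator.

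## 1. Introduction

We ask how much can be achieved with finitely many fixed actuators $b_i$ in the equation

$$\begin{cases}\partial_t y-\nabla\cdot\xi(y)\mu\nabla y=Bu:=\sum_{i=1}^m u_i(t)\,b_i&\text{on } Q=I\times\Omega,\\ y(0)=y_0&\text{on }\Omega,\end{cases}\tag{Eq}$$

where $I=(0,T)$ and $0<\xi_\bullet\le\xi\le\xi^\bullet$. Precise assumptions are given in Section 2.

Hoppe and Neitzel [11] study optimal control of (Eq) with seven penalty terms $j_1,\dots,j_7$. These limit the number of actuators in use or the times at which they are used. Their work suggests a question that comes before optimization. *How many actuators, and how much activity time, are really needed, and what is lost in comparison with a distributed control?*

For constant $\xi$ the number of actuators matters. Approximate controllability requires at least as many actuators as the multiplicity of any eigenvalue of $-\nabla\cdot\mu\nabla$ [8, 19]. For the Dirichlet Laplacian this means two on a disc, and no finite number suffices on a square. See [3] for a single uniform actuator on generic domains, and [12] for a one-dimensional semilinear equation.

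Polynomial nonlinearities are known to help. The saturation method of Agrachev and Sarychev [1] gives approximate controllability by finitely many forces; see [5, 9, 15] for parabolic equations. Spatially localized forces are considered in [16, 17]. The closest work we know is [10], where local saturation replaces a localized distributed control by finitely many localized forces, with an application to the Navier–Stokes system. In these saturation arguments, a superlinear term dominates the diffusion along large states. Equation (Eq) has no such term.

The controllability results we know for quasilinear heat equations use infinite-dimensional controls. Díaz and Ramos [7] prove approximate controllability in negative Sobolev spaces when the nonlinearity is essentially linear at infinity. Local results are discussed in [13].

We show that the answer for (Eq) is decided by the Kirchhoff transform $\Xi(s)=\int_0^s\xi$. Call $\Xi$ **almost linear** if

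$$\sup_{s\in\mathbb R}|\Xi(s)-cs|<\infty\quad\text{for some }c\in\mathbb R.$$

Suppose $\Xi$ is not almost linear, as is the case for every nonconstant monotone $\xi$ and for the example in [11]. Then one well-chosen actuator on $\omega$, with an unconstrained amplitude, can imitate any distributed control on $\omega$ as seen from outside $\omega$. For $\omega=\Omega$ it makes (Eq) approximately controllable in any time. If $\Xi$ is almost linear, the obstructions of the linear theory persist. To our knowledge, neither this dichotomy nor a saturation result for (Eq) has appeared before.

The proof has three ingredients. First, an actuator $b$ of one sign lets us move the state into a range where the diffusion is linear on average. This gives access to the directions $A^kb$, where $A=-\nabla\cdot\mu\nabla$. Second, $b$ can be built so that these directions approximate prescribed rapidly oscillating profiles. Third, $\Xi$ turns such an oscillation into a nonzero local mean. These means are unbounded exactly when $\Xi$ is not almost linear. We take the shifting and convexification of controls from [1], and the use of instantaneous translations from [9].

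## 2. Problem setting and main results

### 2.1. Notation and assumptions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, $z$ for the spatial variable, and $s^\pm=\max(\pm s,0)$. Functions on subsets of $\Omega$ are extended by zero. The subscript $D$ indicates homogeneous Dirichlet conditions on $\partial\Omega\setminus\Gamma_N$.

**Assumption 2.1.** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain, and $\Omega\cup\Gamma_N$ is regular in the sense of Gröger. The matrix function $\mu$ is measurable, symmetric, bounded and uniformly elliptic. For some $p\in(d,4)$, the operator $-\nabla\cdot\mu\nabla+1\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism.

**Assumption 2.2.** The function $\xi$ is continuous, and $0<\xi_\bullet\le\xi\le\xi^\bullet$.

Both assumptions follow from those of [11], and they hold throughout the paper. After rescaling $\mu$ and $\xi$, we may suppose that the eigenvalues of $\mu$ are at most one.

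Let $A=-\nabla\cdot\mu\nabla$ be the self-adjoint operator on $L^2$ with form domain $V=W_D^{1,2}$. We use four standard facts.

**(A1)** $A$ has compact resolvent, its kernel consists of constants, and $\operatorname{Dom}(A)\hookrightarrow W_D^{1,p}\hookrightarrow C(\overline\Omega)$.

**(A2)** If $0\le f\le1$, then $0\le e^{-tA}f\le1$. If $0\le f\ne0$, then $e^{-tA}f>0$ a.e. for $t>0$; see Chapter 4 of [18].

**(A3)** The support of $\cos(s\sqrt A)f$ lies within distance $|s|$ of the support of $f$; see [6, 20].

**(A4)** The operator $(1+A)^{-1}$ has a nonnegative kernel $G(z,z')$. For $z,z'$ in a compact subset of $\Omega$, it is bounded on $\{|z-z'|\ge\delta\}$ for each $\delta>0$, and it tends to infinity as $|z-z'|\to0$. Since $d\ge2$, this follows by integrating the Gaussian upper bound and the interior lower bound for the heat kernel [2, 18].

Let $P$ be the orthogonal projection onto $\ker A$, and put $\Lambda=A+P$. We equip $V$, $H=V^*$ and $V_{-2}=\operatorname{Dom}(A)^*$ with the norms $\|\Lambda^{1/2}\cdot\|$, $\|\Lambda^{-1/2}\cdot\|$ and $\|\Lambda^{-1}\cdot\|$. Then $A\colon L^2\to V_{-2}$ has norm at most one. On $\operatorname{Dom}(A^k)$ we use $\|f\|_k=\|(1+A)^kf\|$, and $\operatorname{Dom}(A^\infty)$ is the intersection of these spaces.

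For $y_0\in H$ and $F\in L^2(I,V_{-2})$, let $y[F]$ be the solution of

$$\partial_ty+A\Xi(y)=F,\qquad y(0)=y_0,\tag{2.1}$$

in $L^2(Q)\cap H^1(I,V_{-2})\hookrightarrow C(\overline I,H)$; see Lemma 3.1. Since $\nabla\Xi(y)=\xi(y)\nabla y$, the state of (Eq) is $y[Bu]$. Actuators may be arbitrary elements of $H$, which contains the actuator space $W_D^{-1,p}$ of [11]. Those we construct lie in $L^2\subset W_D^{-1,p}$.

We fix a nonempty open set $\omega\subset\Omega$ and put $O=\Omega\setminus\omega$.

**Definition 2.3.**

1. Actuators $b_1,\dots,b_m\in L^2(\omega)$ *replace distributed control on $\omega$* if the following holds. Let $T>0$, $y_0\in L^2$ and $v\in L^2(I\times\omega)$. Let $y_d$ be any measurable real function on $Q$ that agrees with $y[v]$ on $I\times O$. Then there are $u_n\in C_c^\infty(I,\mathbb R^m)$ with
$$|\operatorname{supp}u_n|\to0,\qquad y[Bu_n]\to y_d\ \text{ in }L^2(I\times O)\text{ and in measure on }Q.$$
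2. Equation (Eq) is *approximately controllable* if $\{y[Bu](T):u\in C_c^\infty(I,\mathbb R^m)\}$ is dense in $L^2$ for all $T>0$ and $y_0\in L^2$.

### 2.2. Main results

**Theorem 2.4** (One actuator replaces distributed control)**.** *There is $b\in\operatorname{Dom}(A^\infty)$, positive on $\omega$ and zero on $O$, that replaces distributed control on $\omega$ for every $\xi$ for which $\Xi$ is not almost linear.*

*For each such $\xi$, the single actuators that replace distributed control form a residual subset of the cone $L^2_+(\omega)$ of nonnegative functions.*

The condition on $\Xi$ is sharp, even if more actuators are allowed and they may be placed anywhere.

**Theorem 2.5** (The almost linear case)**.** *Let $\Xi$ be almost linear and $\Omega\setminus\overline\omega\ne\emptyset$. For all $T>0$, $y_0\in L^2$, $m\in\mathbb N$ and $b_1,\dots,b_m\in H$, there is $v\in L^2(I\times\omega)$ with*

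$$\inf_{u\in L^2(I,\mathbb R^m)}\|y[Bu]-y[v]\|_{L^2(I\times O)}>0.$$

For the problems of [11] with observation outside the control region, Theorem 2.4 has the following consequence.

**Corollary 2.6.** *Suppose that $\Xi$ is not almost linear, and let $b$ be as in Theorem 2.4. For $y_0\in L^2$, $y_d\in L^2(I\times O)$ and each penalty $j_k$ of [11],*

$$\inf_{|u|\le R}\Big\{\tfrac12\|y[ub]-y_d\|^2_{L^2(I\times O)}+\tfrac\alpha2\|u\|_{L^2(I)}^2+\beta j_k(u)\Big\}\longrightarrow\inf_{v\in L^2(I\times\omega)}\tfrac12\|y[v]-y_d\|^2_{L^2(I\times O)}$$

*as $\alpha,\beta\searrow0$ and $R\to\infty$.*

Let $m_*\in\mathbb N\cup\{\infty\}$ be the least number of actuators, with no restriction on their supports, for which (Eq) is approximately controllable.

**Theorem 2.7** (Minimal number of actuators)**.** *We have*

$$m_*=\begin{cases}1&\text{if }\Xi\text{ is not almost linear},\\ \sup_\lambda\dim\ker(A-\lambda)&\text{if }\Xi\text{ is almost linear}.\end{cases}$$

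*If $m_*<\infty$, it is attained by nonnegative actuators in $\operatorname{Dom}(A^\infty)$, and the controls can be taken with supports of arbitrarily small measure.*

Our last theorem gives explicit actuators for a natural class of conductivities. It also shows that the sign condition in Theorem 2.4 matters.

**Theorem 2.8.** *Suppose that $\xi$ has limits $\xi_+\ne\xi_-$ at $+\infty$ and $-\infty$.*

1. *The $d+2$ actuators $\mathbf 1_\omega,\ z_1\mathbf 1_\omega,\dots,z_d\mathbf 1_\omega,\ |z|^2\mathbf 1_\omega$ replace distributed control on $\omega$. For $\omega=\Omega$ they make (Eq) approximately controllable.*
2. *Assume in addition that $\Xi(s)-\xi_+s^++\xi_-s^-$ is bounded. Let $b\in V$ be such that $b$, $Ab^+$ and $Ab^-$ are linearly independent in $H$. Then there is $T_0>0$ such that, for $T\le T_0$ and each $y_0\in L^2$, the states $y[ub](T)$, $u\in L^2(I)$, lie in a closed half-space of $L^2$.*

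### 2.3. Overview of the remaining sections

Section 3 introduces the space of directions in which the state can be moved almost instantaneously, and gives a dual criterion for finding such directions. Section 4 constructs the actuator, proves the main results and discusses their limits. Section 5 applies them to examples.

## 3. Saturation on an abstract level

In this section the actuators $b_1,\dots,b_m\in L^2(\omega)$ are arbitrary.

### 3.1. Stability of the state equation

**Lemma 3.1.** *Let $\Phi\colon Q\times\mathbb R\to\mathbb R$ be measurable, with $\Phi(\cdot,0)\in L^2(Q)$ and with difference quotients in the last variable in $[\xi_\bullet,\xi^\bullet]$. For initial values in $H$ and $F\in L^2(I,V_{-2})$, the equation $\partial_tx+A\Phi(x)=F$ has a unique solution in $L^2(Q)\cap H^1(I,V_{-2})$. If $e$ is the difference of two solutions whose right-hand sides differ by $F_1+F_2$, then*

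$$\|e\|_{C(\overline I,H)}+\|e\|_{L^2(Q)}\le C\big(\|e(0)\|_H+\|F_1\|_{L^2(I,V_{-2})}+\|F_2\|_{L^1(I,H)}\big).\tag{3.1}$$

*The constant depends only on $\xi_\bullet$, $\xi^\bullet$ and an upper bound for $T$.*

*Proof.* We work in the Gelfand triple $L^2\subset H\subset V_{-2}$. Let $\delta\Phi$ be the difference of the two nonlinear terms. Since $\Lambda^{-1}A=1-P$,

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|e\|_H^2+(\delta\Phi,e)=(\delta\Phi,Pe)+(\Lambda^{-1}F_1,e)+(F_2,e)_H.$$

Here $(\delta\Phi,e)\ge\xi_\bullet\|e\|^2$ and $|(\delta\Phi,Pe)|\le\xi^\bullet\|e\|\|e\|_H$. Young's inequality and Gronwall's lemma give (3.1).

The same bounds show that the Lipschitz operator $A\Phi$ is strongly monotone after adding a multiple of the identity of $H$. Existence follows from Chapter 2 of [14]. □

Let $S(t)$ denote the flow of (2.1) with $F=0$.

**Lemma 3.2.** *For $0<t\le1$ we have $\|S(t)x\|_V\le Ct^{-1}\|x\|_H$. If $x\in V$, then also $\|S(t)x\|_V\le C\|x\|_V$.*

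*Proof.* The flow preserves $Px$. On the affine subspace of $H$ where $Px$ is fixed, $A\Xi$ is the subdifferential of the convex, lower semicontinuous functional $x\mapsto\int_\Omega\int_0^{x(z)}\Xi$. This functional is minimal at $Px$. By Theorems 3.1 and 3.2 of [4], $\|A\Xi(S(t)x)\|_H$ is at most $t^{-1}\|x-Px\|_H$, and at most $\|A\Xi(x)\|_H$ if $x\in V$. Finally, $\|A\Xi(y)\|_H$ is comparable to $\|\nabla y\|$. □

### 3.2. Kicks and reproducible trajectories

Call $g\in L^2(\omega)$ a *kick* if, for all $x_0\in H$ and $\varepsilon>0$, there are $\tau\in(0,\varepsilon)$ and $u\in C_c^\infty((0,\tau),\mathbb R^m)$ such that the state $y$ starting from $x_0$ satisfies

$$\|y(\tau)-x_0-g\|_H+\|y\|_{L^2((0,\tau)\times O)}<\varepsilon.\tag{3.2}$$

By (3.1) it suffices to check this for $x_0$ in a dense subset of $H$. Sums and $L^2$-limits of kicks are kicks. Hence

$$E:=\{g\in L^2(\omega):\ \lambda g\text{ is a kick for all }\lambda\in\mathbb R\}$$

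is a closed subspace of $L^2(\omega)$.

Each $b_i$ belongs to $E$. To see this, let $x_0\in L^2$, and let $\zeta$ increase from $0$ to $1$ with $\zeta'\in C_c^\infty(0,1)$. Put $\ell(t)=x_0+\lambda\zeta(t/\tau)b_i$. Then $\ell$ solves (2.1) with $F=\partial_t\ell+A\Xi(\ell)$. The first term is an admissible forcing, and the second is $O(\sqrt\tau)$ in $L^2((0,\tau),V_{-2})$. So (3.1) gives (3.2) for small $\tau$.

A function $y\in L^2(Q)$ with a specified terminal value $y(T)\in H$ is called *reproducible* from $y_0$ if

$$|\operatorname{supp}u|+\|y[Bu](T)-y(T)\|_H+\|y[Bu]-y\|_{L^2(I\times O)}+\int_Q\min\big(1,|y[Bu]-y|\big)$$

has infimum zero over $u\in C_c^\infty(I,\mathbb R^m)$. Reproducibility is preserved under convergence in $L^2(Q)$ together with convergence of the terminal values in $H$.

**Lemma 3.3.**

1. *Let $w\colon[0,T]\to E$ be a step function, with arbitrary value $w(T)\in E$. Let $x$ solve $\partial_tx+A\Xi(x+w)=0$, $x(0)=y_0$. Then $x+w$ is reproducible.*
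2. *Let $\widehat E$ be the closure of $E$ in $V_{-2}$. Then $y[F]$ is reproducible for every $F\in L^2(I,\widehat E)$.*

*Proof.* 1. The function $x+w$ starts from $y_0$, follows the flow $S$, and jumps by elements of $E$ at finitely many times $0=t_0<\dots<t_N=T$.

At each of the times $t_0,\dots,t_{N-1}$ and $T-\varepsilon$, apply a control that realizes the corresponding jump from the current state, with accuracy $\varepsilon$ in (3.2). Use the zero control at all other times.

The flow is jointly continuous on $[0,T]\times H$. By induction, the states after the kicks therefore converge in $H$ to the correct values as $\varepsilon\to0$, and so does the terminal state. Between the kicks, (3.1) and the continuity of time translations give convergence in the space-time $L^2$-norm. The kicks last at most $(N+1)\varepsilon$ in total, and during them (3.2) controls the norm on $O$.

2. By (3.1) we may assume $F\in L^2(I,E)$. Put $W(t)=\int_0^tF$. Then $x=y[F]-W$ solves $\partial_tx+A\Xi(x+W)=0$. Approximate $W$ uniformly by $E$-valued step functions, and apply (3.1) and part 1. □

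### 3.3. A dual criterion for new kicks

Define

$$Z:=\Big\{q\in L^2(\omega):\ \sigma_q:=\sup_{w\in E}\,(q,\Xi(w))<\infty\Big\}.$$

Since $\Xi(0)=0$, we have $\sigma_q\ge0$.

**Proposition 3.4.** *Let $g\in\operatorname{Dom}(A)$ with $g,Ag\in L^2(\omega)$. If $g\perp Z$, then $Ag\in E$.*

*Proof.* The hypotheses hold for all real multiples of $g$, so it suffices to show that $-Ag$ is a kick. Fix $x_0\in L^2$ and $\tau\in(0,1)$. We proceed in two steps.

I. *The averaged equation.* The function $g/\tau$ lies in the closed convex hull of $\Xi(E)$. Otherwise a separating $q\in L^2(\omega)$ would satisfy $(q,g/\tau)>\sigma_q\ge0$, contrary to $g\perp Z$. Hence there are finitely many $w_j\in E$ and convex weights $\theta_j$ such that

$$\Phi(x):=\sum_j\theta_j\,\Xi(x+w_j)\quad\text{satisfies}\quad\|\Phi(0)-g/\tau\|\le1.$$

Let $x$ solve $\partial_tx+A\Phi(x)=0$ on $(0,\tau)$ with $x(0)=x_0$. The function $\ell(t)=x_0-(t/\tau)Ag$ satisfies

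$$\partial_t\ell+A\Phi(\ell)=A\big(\Phi(\ell)-g/\tau\big),\qquad\|\Phi(\ell)-g/\tau\|\le1+\xi^\bullet(\|x_0\|+\|Ag\|).$$

By (3.1),

$$\|x(\tau)-x_0+Ag\|_H+\|x\|_{L^2((0,\tau)\times\Omega)}\le C\sqrt\tau,\tag{3.3}$$

with $C$ independent of $\tau$ and of the $w_j$.

II. *Fast switching.* Divide $(0,\tau)$ into $N$ equal intervals, and divide each of these in the proportions $\theta_j$. Let $\chi_j^N$ be the indicator function of the union of the $j$-th pieces. Put $w^N=\sum_j\chi_j^Nw_j$ and $w^N(\tau)=0$. Let $x^N$ solve

$$\partial_tx^N+A\Xi(x^N+w^N)=0,\qquad x^N(0)=x_0.$$

Choose $f_j\in L^2((0,\tau),\operatorname{Dom}(A))$ with $\sum_j\|f_j-\Xi(x+w_j)\|_{L^2((0,\tau)\times\Omega)}\le\delta$. Since $\chi_j^N\rightharpoonup^*\theta_j$,

$$\rho^N(t):=\int_0^t\sum_j(\theta_j-\chi_j^N)Af_j\,\mathrm ds\to0\quad\text{in }C([0,\tau],L^2).$$

For $\hat x=x+\rho^N$ we compute

$$\partial_t\hat x+A\Xi(\hat x+w^N)=A\Big[\sum_j(\theta_j-\chi_j^N)\big(f_j-\Xi(x+w_j)\big)+\Xi(\hat x+w^N)-\Xi(x+w^N)\Big].$$

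The bracket has $L^2$-norm at most $\delta+o(1)$. As $\delta$ is arbitrary, (3.1) gives $x^N\to x$ in $C([0,\tau],H)\cap L^2((0,\tau)\times\Omega)$.

By Lemma 3.3, $x^N+w^N$ is reproducible from $x_0$ on $(0,\tau)$. It equals $x^N$ on $O$ and at time $\tau$. Choosing $\tau$ small and then $N$ large, we obtain (3.2) for $-Ag$ from (3.3). □

The next lemma uses logarithmic means, so that $\xi$ need not have limits at infinity.

**Lemma 3.5.** *There are $\xi_\pm\in[\xi_\bullet,\xi^\bullet]$, equal to the limits of $\xi$ at $\pm\infty$ if these exist, such that $\Xi_\infty(s):=\xi_+s^+-\xi_-s^-$ satisfies*

$$(q,\Xi_\infty(w))\le0\qquad\text{for all }q\in Z,\ w\in E.\tag{3.4}$$

*If $E$ contains a function $b$ that is positive a.e. on $\omega$, then $Z\perp E$.*

*Proof.* Put

$$a_R(s)=\frac1{\log R}\int_1^R\frac{\Xi(\lambda s)}{\lambda^2}\,\mathrm d\lambda,$$

so that $|a_R(s)|\le\xi^\bullet|s|$. For $s>0$, a change of variables gives $a_R(\pm s)-s\,a_R(\pm1)\to0$ as $R\to\infty$. Along a suitable sequence we have $a_R(\pm1)\to\pm\xi_\pm$, and then $a_R\to\Xi_\infty$ pointwise. Since $(q,a_R(w))\le\sigma_q/\log R$, dominated convergence yields (3.4).

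Taking $w=\pm b$ in (3.4) gives $(q,b)=0$. For $w\in E$ and $N>0$ it follows that

$$\big(q,\Xi_\infty(w+Nb)-\Xi_\infty(Nb)\big)\le0.$$

The second entry is bounded by $\xi^\bullet|w|$ and tends a.e. to $\xi_+w$ as $N\to\infty$. Hence $(q,w)\le0$, and the same holds for $-w$. □

Proposition 3.4, Lemma 3.5 and induction give the following.

**Corollary 3.6.** *Suppose $E$ contains a function that is positive a.e. on $\omega$. If $g\in E\cap\operatorname{Dom}(A^\infty)$ and $A^kg\in L^2(\omega)$ for all $k$, then $A^kg\in E$ for all $k$.*

## 4. Proofs of the main results

Let $\mathcal X$ be the space of functions in $\operatorname{Dom}(A^\infty)$ with compact support in $\omega$. Since $A$ is local, $A\mathcal X\subset\mathcal X$. We call the actuators *saturating* if $A\mathcal X\subset E$.

### 4.1. Auxiliary results on local smoothing

As $\mu$ is only measurable, ordinary test functions need not belong to $\mathcal X$. We construct elements of $\mathcal X$ from the wave group, as in [6].

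Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $0<r\le1$, let $\rho_r$ be the probability density proportional to $\chi(s/r)e^{-s^2/(4r^3)}$. Define

$$M_r=\int\rho_r(s)\cos(s\sqrt A)\,\mathrm ds,\qquad N_r=\int\rho_r(s)\int_0^{|s|}(|s|-\sigma)\cos(\sigma\sqrt A)\,\mathrm d\sigma\,\mathrm ds.$$

Then $AN_r=1-M_r$. Both operators are bounded functions of $A$ that vanish at infinity, so they are compact. By (A3) they enlarge supports by at most $r$. Moreover, $M_r$ is a contraction that maps into $\operatorname{Dom}(A^\infty)$, and $M_r\to1$ strongly as $r\to0$.

The density $\rho_r$ differs from the Gaussian $(4\pi r^3)^{-1/2}e^{-s^2/(4r^3)}$ by $O(e^{-1/(20r)})$ in each space $W^{k,1}(\mathbb R)$. Taking Fourier transforms gives

$$\|M_rf-e^{-r^3A}f\|_k\le C_ke^{-1/(20r)}\|f\|,\qquad\|M_rf\|_k\le C_kr^{-3k}\|f\|.\tag{4.1}$$

**Lemma 4.1.** *The space $\mathcal X$ is dense in $L^2(\omega)$. For each compact $K\subset\omega$, the restrictions of $A\mathcal X$ to $K$ are dense in $L^2(K)$.*

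*Proof.* If $f$ has compact support in $\omega$, then $M_rf\in\mathcal X$ for small $r$. This proves the first claim.

Let $q\in L^2(K)$ be orthogonal to $A\mathcal X$. For small $r$ we have $0=(q,AM_r^2q)=\|A^{1/2}M_rq\|^2$. So $M_rq$ is a constant with compact support, and hence zero. Letting $r\to0$ gives $q=0$. □

**Lemma 4.2.** *For each ball $D\Subset\omega$ there are nonnegative $\psi\in\mathcal X$, positive on $\overline D$ and arbitrarily close to $\mathbf 1_D$ in $L^2$.*

*Proof.* Write $D_R$ for the ball of radius $R$ concentric with $D$, and let $J$ be large. For $j\ge J$ put $r_j=2^{-j}$. Let $R_J$ be the radius of $D$, and put $R_{j+1}=R_j+2r_j$. Define $\psi_j=M_{r_j}\mathbf 1_{D_{R_j}}$. This function vanishes outside $\overline{D_{R_j+r_j}}$. By (A1), (A2) and (4.1),

$$\psi_j\ge-Ce^{-2^j/20}.$$

We claim that $\psi_j=1$ on $D_{R_j-r_j}$. Let $f\in C_c^\infty(D_{R_j-r_j})$ and $h(s)=\cos(s\sqrt A)f$. For $|s|\le r_j$, the function $h(s)$ is supported in $D_{R_j}$. Testing the wave equation with a cutoff equal to one on this ball shows that the even function $s\mapsto\int h(s)$ is affine, and hence constant. Thus $(\psi_j,f)=\int f$, which proves the claim.

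Now put

$$\psi=\sum_{j\ge J}e^{J^2-j^2}\psi_j.$$

By (4.1) the series converges in every $\operatorname{Dom}(A^k)$. For large $J$ its support is compact in $\omega$, and $\psi\to\mathbf 1_D$ in $L^2$ as $J\to\infty$.

Given $z$, let $j$ be the first index with $z\in\overline{D_{R_j+r_j}}$. If there is none, then $\psi(z)=0$. Otherwise all earlier $\psi_i$ vanish at $z$, and all later ones equal one there. Hence

$$\psi(z)\ge e^{J^2-j^2}\big(e^{-2j-1}-Ce^{-2^j/20}\big)>0$$

for $J$ large. □

**Lemma 4.3.** *Let $k\ge1$, and let $f_n\rightharpoonup0$ in $L^2$, with supports in a fixed compact subset of $\omega$. Then there are $\psi_n\in\mathcal X$, with supports in a fixed compact subset of $\omega$, such that*

$$\|\psi_n\|_{k-1}\to0,\qquad\|A^k\psi_n-f_n\|\to0.$$

*Proof.* Fix a small $r$. Choose $r_n\le r$ with $\|(M_{r_n}-1)(1-M_r)^kf_n\|\le1/n$, and put $\psi_n=M_{r_n}N_r^kf_n$. The supports grow by at most $(k+1)r$, and

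$$A^j\psi_n=M_{r_n}(1-M_r)^jN_r^{k-j}f_n,\qquad0\le j\le k.$$

For $j<k$ this tends to zero, since $N_r$ is compact. For $j=k$ we use that $(1-M_r)^kf_n-f_n\to0$, since $M_r$ is compact. □

### 4.2. Construction of the actuator

A *pattern* is a triple $\pi=(D,s_-,s_+)$, where $D\Subset\omega$ is a ball with rational center and radius, and $s_-<0<s_+$ are rational. Let $\phi$ be a one-periodic step function with values $s_-,s_+$ and mean zero. Put $f_n^\pi(z)=\mathbf 1_D(z)\phi(nz_1)$. Then, weakly in $L^2$,

$$f_n^\pi\rightharpoonup0,\qquad\Xi(f_n^\pi)\rightharpoonup\kappa(s_-,s_+)\mathbf 1_D,\qquad\kappa(s_-,s_+):=\frac{s_+\Xi(s_-)-s_-\Xi(s_+)}{s_+-s_-}.\tag{4.2}$$

**Lemma 4.4.** *If $\kappa$ is bounded on the rational pairs $s_-<0<s_+$, then $\Xi$ is almost linear.*

*Proof.* By continuity, $|\kappa|\le C$ for all real pairs. We have

$$\frac{\Xi(s_+)}{s_+}-\frac{\Xi(s_-)}{s_-}=\kappa(s_-,s_+)\Big(\frac1{s_+}+\frac1{|s_-|}\Big).$$

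Let $s_-\to-\infty$ along a sequence on which $\Xi(s_-)/s_-$ converges to some $c$. This gives $|\Xi(s)-cs|\le C$ for $s>0$. Letting $s_+\to\infty$ then gives the same bound for $s<0$. □

**Proposition 4.5.** *There is a dense set of $b\in L^2_+(\omega)$, independent of $\xi$, with the following properties:*

1. *$b\in\operatorname{Dom}(A^\infty)$, $b>0$ on $\omega$, and $A^kb\in L^2(\omega)$ for all $k$;*
2. *$b$ is saturating whenever $\Xi$ is not almost linear.*

*Proof.* I. *Construction.* By Lemma 4.2 and Vitali's covering theorem, the nonnegative elements of $\mathcal X$ are dense in $L^2_+(\omega)$. Take such an element. Add to it the functions from Lemma 4.2 for a countable cover of $\omega$, with positive and sufficiently rapidly decreasing coefficients. This gives a dense set of functions $b^0$ with property 1.

Fix such a $b^0$ and $\delta\in(0,1)$. Let $\pi_1,\pi_2,\dots$ be a sequence in which each pattern occurs infinitely often. Given $b^{i-1}$, put

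$$L_i=i\big(1+\|A^{i+1}b^{i-1}\|\big).$$

Apply Lemma 4.3 to $(f_n^{\pi_i})_n$ with $k=i+1$. By (A1), the resulting functions tend to zero uniformly. Their supports lie in a compact set on which $b^0$ has a positive minimum. Hence there are $n_i\ge i$ and $\psi^i\in\mathcal X$ with

$$L_i\|\psi^i\|_i\le\delta2^{-i},\qquad L_i|\psi^i|\le2^{-i-1}b^0,\qquad\|A^{i+1}\psi^i-f_{n_i}^{\pi_i}\|\le1/i.$$

Set $b^i=b^{i-1}+L_i\psi^i$.

The limit $b=\lim b^i$ exists in every $\operatorname{Dom}(A^k)$. It satisfies $b\ge b^0/2$ and $\|b-b^0\|\le\delta$, and it has property 1. Moreover,

$$\|A^{i+1}b-L_iA^{i+1}\psi^i\|\le\|A^{i+1}b^{i-1}\|+1=L_i/i.$$

Therefore

$$\|L_i^{-1}A^{i+1}b-f_{n_i}^{\pi_i}\|\le2/i.\tag{4.3}$$

II. *Saturation.* Use $b$ as the only actuator, and let $q\in Z$. By Corollary 3.6, $L_i^{-1}A^{i+1}b\in E$ for all $i$. Insert these functions into the definition of $\sigma_q$, and pass to the limit along the occurrences of one pattern. By (4.2), (4.3) and the Lipschitz continuity of $\Xi$,

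$$\kappa(s_-,s_+)\int_Dq\le\sigma_q\qquad\text{for every pattern }(D,s_-,s_+).$$

If $\Xi$ is not almost linear, then $\kappa$ is unbounded by Lemma 4.4. If it is unbounded above, all integrals $\int_Dq$ are nonpositive. If it is unbounded below, they are all nonnegative. In either case $q$ has one sign on $\omega$.

Lemma 3.5 gives $(q,b)=0$, so $q=0$. Thus $Z=\{0\}$, and Proposition 3.4 yields $A\mathcal X\subset E$. □

**Proposition 4.6.** *Saturating actuators replace distributed control on $\omega$. If $\omega=\Omega$ and one of them has nonzero integral, then (Eq) is approximately controllable, by controls whose supports have arbitrarily small measure.*

*Proof.* By Lemma 4.1, $\widehat E$ contains $AL^2(\omega)$. So Lemma 3.3 shows that $y[Ag]$ is reproducible for every $g\in L^2(I\times\omega)$.

Let $v$ and $y_d$ be as in Definition 2.3, and put $W(t)=\int_0^tv$. Let $h$ be a finite sum of products of a function in $C_c^\infty(I)$ and a function in $\mathcal X$. Define

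$$\tilde y=y[v]-W+Ah.$$

Then $\tilde y(0)=y_0$ and $\tilde y=y[v]$ on $I\times O$. Moreover,

$$\partial_t\tilde y+A\Xi(\tilde y)=A\big(\partial_th+\Xi(\tilde y)-\Xi(y[v])\big).$$

The function in parentheses belongs to $L^2(I\times\omega)$, so $\tilde y$ is reproducible. By Lemma 4.1 we can choose $Ah$ arbitrarily close in measure on $I\times\omega$ to $y_d-y[v]+W$. This proves the first claim.

Now let $\omega=\Omega$. Any element of $\operatorname{Dom}(A)$ that annihilates $\widehat E$ lies in $\ker A$, so it is constant. It also annihilates an actuator with nonzero integral, so it is zero. Hence $\widehat E=V_{-2}$. In particular, the affine path from $y_0$ to any $y_1\in V$ is reproducible on any time interval.

We use the inequality $\|f\|^2\le\|f\|_V\|f\|_H$. Together with Lemma 3.2, it shows that $S(\delta)y_1\to y_1$ in $L^2$ as $\delta\to0$, and that $S(\delta)\colon H\to L^2$ is continuous for $0<\delta\le1$. Fix a small $\delta$. Steer the state sufficiently close to $y_1$ in $H$ at time $T-\delta$, and then switch the control off. Since $V$ is dense in $L^2$, the second claim follows. □

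### 4.3. Main results: Proofs of Theorems 2.4–2.8

*Proof of Theorem 2.4.* The first statement follows from Propositions 4.5 and 4.6.

For the second, fix $\xi$. An actuator $b$ is saturating if and only if (3.2) can be achieved for all $g$ in a countable $L^2$-dense subset of $A\mathcal X$, all $x_0$ in a countable dense subset of $H$, and all $\varepsilon=1/n$. By (3.1), each of these conditions is open with respect to $b$. The saturating actuators therefore form a $G_\delta$-subset of $L^2_+(\omega)$. It is dense by Proposition 4.5. □

*Proof of Theorem 2.5.* Write $\Xi(s)=cs+\phi(s)$ with $\phi$ bounded. Then $c\in[\xi_\bullet,\xi^\bullet]$. Suppose that the infimum is zero for every $v$. We reach a contradiction in three steps.

I. *Reduction to the linear equation.* Let $\eta[F]$ solve $\partial_t\eta+cA\eta=F$ with $\eta(0)=0$. By (3.1), $\|y[F]-\eta[F]\|_{L^2(Q)}\le C_0$, with $C_0$ independent of $F$.

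Let $\mathcal Y\subset L^2(I\times O)$ be the closure of the subspace formed by the restrictions of the $\eta[Bu]$. Every $\eta[v]$ lies within distance $2C_0$ of $\mathcal Y$. Replacing $v$ by large multiples gives $\eta[v]\in\mathcal Y$. Taking $v=n\mathbf 1_{(0,1/n)}f$ and letting $n\to\infty$, we find that the restriction of $t\mapsto e^{-ctA}f$ belongs to $\mathcal Y$ for all $f\in L^2(\omega)$.

II. *A rank bound.* Choose $f_1,\dots,f_{m+1}\in L^2(\omega)$ and $\varphi_1,\dots,\varphi_{m+1}\in L^2(O)$. Put

$$K_{ij}(t)=(e^{-ctA}f_j,\varphi_i),\qquad k_{il}(t)=(e^{-ctA}b_l,\varphi_i).$$

Since $b_l\in H$, we have $|k_{il}(t)|\le Ct^{-1/2}$ on $I$. By step I, $K$ is a limit in $L^1(I)$ of matrices $k*U_n$, where $k$ has $m$ columns and $U_n$ has $m$ rows.

The space $L^1(I)$ with truncated convolution is a commutative Banach algebra. In this algebra the determinant of each $k*U_n$ vanishes. Hence the convolution determinant $\det_*K$ vanishes on $I$.

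The entries of $K$ are bounded and holomorphic for $\operatorname{Re}t>0$. The formula

$$(f*g)(t)=t\int_0^1f(t\sigma)\,g(t-t\sigma)\,\mathrm d\sigma$$

shows that $\det_*K$ is holomorphic there as well. It therefore vanishes for all $t>0$. Evaluating its Laplace transform at $c$ gives

$$\det\big(((1+A)^{-1}f_j,\varphi_i)\big)_{i,j=1}^{m+1}=0.\tag{4.4}$$

III. *Choice of the test functions.* Let $U=\Omega\setminus\overline\omega$. The set $\Omega\cap\partial U$ disconnects $\Omega$. Since $d\ge2$, it is infinite. Pick $m+1$ distinct points in it. Each lies in the closures of both $\omega$ and $U$.

Let $f_j$ and $\varphi_j$ be the indicator functions, normalized in $L^1$, of the intersections of $\omega$ and $U$ with a small ball around the $j$-th point. As the balls shrink, (A4) shows that the diagonal entries in (4.4) tend to infinity while the others stay bounded. This contradicts (4.4). □

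*Proof of Corollary 2.6.* Each $ub$ is a distributed control on $\omega$, which gives the lower bound. Each $u\in C_c^\infty(I)$ is admissible for large $R$, and its penalty tends to zero. The upper bound therefore follows from Theorem 2.4. □

*Proof of Theorem 2.7.* If $\Xi$ is not almost linear, apply Propositions 4.5 and 4.6 with $\omega=\Omega$.

Now let $\Xi(s)=cs+\phi(s)$ with $\phi$ bounded. If $m<\dim\ker(A-\lambda)$, some eigenfunction $\varphi$ for $\lambda$ is annihilated by all actuators. Then

$$\tfrac{\mathrm d}{\mathrm dt}(y,\varphi)+c\lambda(y,\varphi)=-\lambda(\phi(y),\varphi).$$

So $(y(T),\varphi)$ is bounded independently of the control, and approximate controllability fails.

Conversely, let $m=\sup_\lambda\dim\ker(A-\lambda)<\infty$, and let $P_\lambda$ denote the eigenprojections. For fixed $\lambda$, consider the tuples $f\in L^2_+(\Omega)^m$ whose projections $P_\lambda f_i$ span $\ker(A-\lambda)$. They form an open set. This set contains some tuple $f^*$, because the cone $L^2_+(\Omega)$ spans $L^2$. It is dense, because it contains $f+\varepsilon f^*$ for all but finitely many $\varepsilon>0$. By Baire's theorem, one tuple works for all $\lambda$.

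Put $b_i=e^{-A}f_i$ for this tuple. By (A2), at least one $b_i$ is positive a.e. Corollary 3.6 with $\omega=\Omega$ gives $A^kb_i\in E$ for all $i$ and $k$.

If $q\perp E$, then all derivatives of the analytic function $t\mapsto(q,e^{-tA}f_i)$ vanish at $t=1$. Hence $(P_\lambda q,f_i)=0$ for all $\lambda$ and $i$, so $q=0$. Thus $E=L^2$, and Proposition 4.6 applies. □

*Proof of Theorem 2.8.* 1. Let $q\in Z$. By Lemma 3.5 we have $q\perp E$. Since $\Xi_\infty(w)=\xi_-w+(\xi_+-\xi_-)w^+$, inequality (3.4) gives

$$(\xi_+-\xi_-)(q,w^+)\le0\qquad\text{for all }w\in E.$$

As in Korovkin's theorem, we use the paraboloids $w=\mathbf 1_\omega(r^2-|z-z_0|^2)$, which belong to $E$. After normalization, their positive parts form an approximate identity as $r\to0$. Hence $q$ has one sign on $\omega$, and $(q,\mathbf 1_\omega)=0$ forces $q=0$. Propositions 3.4 and 4.6 complete the proof.

2. Since $\xi_+^2\ne\xi_-^2$, the elements $b$, $A\Xi_\infty(b)$ and $A\Xi_\infty(-b)$ are linearly independent. Choose $\varphi\in\operatorname{Dom}(A)$ with

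$$(b,\varphi)=0,\qquad(\Xi_\infty(\pm b),A\varphi)=-1.$$

Let $T\le1$, $w(t)=\int_0^tu$ and $x=y-wb$. Put $\phi=\Xi-\Xi_\infty$ and $\Phi(x)=\Xi(x+wb)-\Xi(wb)$. Then

$$\partial_tx+A\Phi(x)=-w^+A\Xi_\infty(b)-w^-A\Xi_\infty(-b)-A\phi(wb).$$

We have $\Xi_\infty(\pm b)\in V$, and $\phi$ is bounded. Comparison with the zero solution in (3.1) gives

$$\|x\|_{L^2(Q)}\le C\big(1+\|y_0\|+\|w\|_{L^1(I)}\big).$$

Consequently,

$$\begin{aligned}(y(T)-y_0,\varphi)&=-\int_I(\Xi(x+wb),A\varphi)\,\mathrm dt\\&\ge\|w\|_{L^1(I)}-C\sqrt T\,\|x\|_{L^2(Q)}-C\\&\ge(1-C\sqrt T)\|w\|_{L^1(I)}-C(1+\|y_0\|).\end{aligned}$$

For small $T$ the last expression is bounded below independently of $u$. □

### 4.4. Limitations of the approach

Convergence in measure in Theorem 2.4 cannot be improved to convergence in $L^1(Q)$. Indeed, every $L^1(Q)$-limit $y$ of states $y[u_nb]$ satisfies

$$\tfrac{\mathrm d}{\mathrm dt}(y,\varphi)+(\Xi(y),A\varphi)=0\qquad\text{for all }\varphi\in\operatorname{Dom}(A^2)\text{ with }(b,\varphi)=0.$$

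So $y[v]$ is such a limit only if $v(t)\in\mathbb Rb$ for almost all $t$. This is why Corollary 2.6 observes the state outside $\omega$, whereas [11] observes it on all of $Q$.

For $\omega\ne\Omega$ we make no claim about approximate controllability on the whole domain. The proofs give no bound on the size of the controls, so they do not apply under fixed box constraints. The positive results use actuators in $L^2$ and do not cover boundary actuators.

## 5. Illustration

The numerical example of [11] uses the unit disc with Dirichlet conditions, $A=-\Delta$, and

$$\xi(s)=\frac12+\frac1{1+e^{-20s}},\qquad\Xi(s)=\frac s2+\frac1{20}\log\frac{1+e^{20s}}2.$$

Here $\xi_-=\frac12$, $\xi_+=\frac32$, and $\Xi-\Xi_\infty$ is bounded. One suitable positive actuator gives approximate controllability, whereas every constant conductivity requires two. The four actuators $1,z_1,z_2,|z|^2$ are an explicit alternative.

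In the same example, no single $b\in C_c^\infty(\Omega)$ that changes sign gives approximate controllability in short time. To apply Theorem 2.8, suppose that $\Delta h=c_0b$ for $h=c_1b^++c_2b^-$. If $c_1c_2\ne0$, then $|\Delta h|\le C|h|$. Since $h$ has compact support, unique continuation gives the contradiction $h=0$. If $c_1=0$, restriction to $\{b>0\}$ gives $c_0=0$, and then $c_2=0$. The case $c_2=0$ is symmetric.

Finally, take the Dirichlet Laplacian on a square, whose eigenvalue multiplicities are unbounded, and let

$$\xi(s)=1+(1+s^2)^{-\gamma/2},\qquad\gamma>0.$$

Then $\Xi$ is almost linear exactly when $\gamma>1$. By Theorem 2.7, one actuator suffices for approximate controllability if $\gamma\le1$, and no finite number suffices if $\gamma>1$.
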